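# Policy Optimization with a Frozen Linear Model: The Limit Controller and the Price of Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers can be tuned by backpropagating through a model along trajectories measured on the plant. If the model is wrong and never updated, the update direction need not be a gradient. We ask which feedback law is then learned, for a linear model and a noisy, possibly nonlinear plant. We construct this law by a backward recursion. If the model error is Lipschitz, the cost is smooth and strongly convex, and a small-gain quantity $\eta$ is below one, the law costs at most $1/(1-\eta^2)$ times as much as the best causal controller. For time-indexed, affinely parameterized policies, tuning approaches it from every initialization, on average and up to the approximation error of the class. Hard input constraints are allowed if the noise has a regular density. For unconstrained linear-quadratic problems whose plant and model are at gap $\delta<1$, the worst-case cost ratio is exactly $1/(1-\delta^2)$. With a single input, the signs in a nonsymmetric Riccati recursion decide between global convergence and instability.

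## I. Introduction

Model predictive control (MPC) chooses each input by optimizing over the predictions of a model. Its closed-loop performance depends on parameters that are hard to set by hand, and differentiable MPC [2] makes it possible to tune them by gradient steps. Zuliani, Balta, and Lygeros [1] run the controller on the plant and propagate sensitivities through an identified model. Their convergence theorem assumes persistent excitation, so that the model becomes exact.

When excitation is unavailable, [1] proposes to freeze the model. For a noiseless plant, it gives a sampled bound on the true gradient at the resulting parameter. This does not say whether the iteration converges, to which controller, or how far that controller is from optimal. In [3], the same authors observe a frozen linear model failing to converge, and gradually replace it with model-free information.

The use of model derivatives along real trajectories is old [4]–[6]. Available guarantees mostly bound the gradient bias or establish approximate stationarity [5], [7], [8]. The bias bound of [7] grows exponentially with the horizon when the policy class contains destabilizing controllers, and [7] asks how much mismatch can be tolerated. Robust convergence and quadratic suboptimality estimates are known when the decision variable is an input sequence or a steady-state input [9]–[11]. For nearly linear plants, [12], [13] prove convergence of model-free methods within a parametric class, assuming a smooth nonlinearity and a warm start.

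To our knowledge, the *feedback law* learned through a frozen model has not been characterized. We make three contributions.

1. Under a small-gain condition, we construct this law and bound its cost against all causal controllers (Theorem 1). For time-indexed policy classes, including those affine in their parameters, tuning approaches it on average, up to an approximation error (Theorem 2). No policy in the class has to be stabilizing. With input constraints, convergence requires a regular noise density.
2. For unconstrained linear-quadratic problems, we determine the worst-case loss for each plant and model at gap below one, and give a stability criterion that is exact for one input (Theorem 3).
3. For the time-invariant MPC weights of [1], in the unconstrained single-input linear case, we identify the regular stationary points of the long-run update and give a condition for local convergence (Theorem 4).

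Several ingredients are classical. The constant $(1-\delta^2)^{-1/2}$ is the norm of an oblique projection, as in Petrov–Galerkin theory [14]. Backward induction for exact policy gradients appears in [15], and monotonicity arguments for inexact sensitivities in [11]. Nonsymmetric Riccati equations are familiar from dynamic games [16], and the gap metric from robust control [17].

Sections II and III give preliminaries and the problem. Section IV constructs the limit controller, and Section V analyzes convergence. Section VI treats linear plants, and Section VII gives examples.

*Notation.* We write $|\cdot|$ for Euclidean and spectral norms, $h\cdot h'$ for the Euclidean inner product of parameters, and $\Pi_S$ for the projection onto $S$. For random sequences, $\langle a,b\rangle=\sum_t\mathbb E[a_t^\top b_t]$ and $\|a\|^2=\langle a,a\rangle$. All random sequences are square integrable. Sequences on $[t,T]$ are extended by zero to earlier times.

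## II. Preliminaries

The *gap* between closed subspaces $\mathcal G,\hat{\mathcal G}$ of a Hilbert space is the operator norm of $\Pi_{\mathcal G}-\Pi_{\hat{\mathcal G}}$. It bounds $\operatorname{dist}(\zeta,\hat{\mathcal G})$ for unit vectors $\zeta\in\mathcal G$. If the subspaces have the same finite dimension, it is the maximum of these distances [18].

Let $\mathcal U$ be nonempty, closed, and convex. Suppose $F(x,u)$ is Lipschitz and $\mu$-*monotone* for some $\mu>0$, meaning that
$$(u-u')^\top[F(x,u)-F(x,u')]\ge\mu|u-u'|^2\quad\text{for all }x\text{ and all }u,u'\in\mathcal U.$$
Then there is a unique $u(x)\in\mathcal U$ with $F(x,u(x))^\top(u'-u(x))\ge0$ for all $u'\in\mathcal U$, and $u(\cdot)$ is Lipschitz [19].

Given a filtration $(\mathcal F_t)_{t=0}^T$, let $\Delta_0=\mathbb E[\cdot|\mathcal F_0]$ and $\Delta_j=\mathbb E[\cdot|\mathcal F_j]-\mathbb E[\cdot|\mathcal F_{j-1}]$. An adapted sequence $a$ equals $\sum_j\Delta_ja$, and $\Delta_ja$ vanishes before time $j$. Let $S_j$ be deterministic linear maps such that $S_j\Delta_ja$ also vanishes before time $j$. Then $\sum_jS_j\Delta_ja$ is adapted, and orthogonality of martingale differences gives
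$$\Big\|\sum_jS_j\Delta_ja\Big\|^2=\sum_j\|S_j\Delta_ja\|^2.\tag{1}$$

## III. Problem formulation

The plant is
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad u_t\in\mathcal U,\qquad 0\le t<T,\tag{2}$$
where $x_t\in\mathbb R^{n_x}$ and $\mathcal U\subseteq\mathbb R^{n_u}$ is nonempty, closed, and convex. The map $f$ is unknown, and a fixed model $(\hat A,\hat B)$ is available. Write $z_t=(x_t,u_t)$, $z_T=x_T$, and $\mathcal F_t=\sigma(x_0,w_0,\dots,w_{t-1})$. The cost is $\mathcal C(z)=\sum_{t=0}^T\mathbb E\,\ell_t(z_t)$. Its infimum over adapted trajectories of (2) is $\mathcal C^\star$.

**Assumption 1.** The components of $v=(x_0,w_0,\dots,w_{T-1})$ are independent and bounded. The map $(x,u)\mapsto f(x,u)-\hat Ax-\hat Bu$ is $\varepsilon$-Lipschitz.

The disturbances may have unknown, time-varying means, like the track curvature in [1].

**Assumption 2.** Each $\ell_t$ is nonnegative, $\ell_t-|\cdot|^2$ is convex, and $\nabla\ell_t$ is $2\kappa$-Lipschitz.

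After rescaling the variables, a positive definite quadratic tracking cost has $\kappa=1$. Adding $b\operatorname{dist}(x,\mathcal X)^2$ for a convex set $\mathcal X$ gives $\kappa=1+b$.

Write $\nabla\mathcal C(z)=(\nabla\ell_t(z_t))_t$, $\zeta=z-z'$, and $y=\nabla\mathcal C(z)-\nabla\mathcal C(z')$. Assumption 2 implies
$$\|\nabla\mathcal C(z)\|^2\le4\kappa\,\mathcal C(z),\qquad \langle y,\zeta\rangle\ge2\|\zeta\|^2,\qquad \|y\|\|\zeta\|\le\sqrt\kappa\,\langle y,\zeta\rangle.\tag{3}$$
The last inequality follows by multiplying the second by the cocoercivity bound $\langle y,\zeta\rangle\ge\|y\|^2/(2\kappa)$.

A *model variation* on $[t,T]$ is an adapted sequence $\hat z=(\hat x,\hat u)$ with $\hat x_t=0$ and $\hat x_{s+1}=\hat A\hat x_s+\hat B\hat u_s$.

The controller is $u_t=\pi_t(x_t,p_t)$, with parameter $p=(p_0,\dots,p_{T-1})\in\mathcal P$ and cost $\mathcal C(p)$. Let $J_t^x,J_t^p$ be its selected Jacobians along the measured trajectory $z$. Backpropagation returns the vector $J(p,v)$ defined by
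$$h\cdot J(p,v)=\sum_{t=0}^T\hat z_t^\top\nabla\ell_t(z_t),\tag{4}$$
where $\hat z$ is the model variation on $[0,T]$ with $\hat u_t=J_t^x\hat x_t+J_t^ph_t$. The frozen-model iteration of [1] is
$$p^{k+1}=\Pi_{\mathcal P}[p^k-\alpha_kJ(p^k,v^k)],\tag{5}$$
where the $v^k$ are independent copies of $v$. Throughout, $\alpha_k>0$, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$. We set $g(p)=\mathbb E\,J(p,v)$, with blocks $g_t(p)$.

## IV. The limit controller

### A. A backward recursion

Set $\lambda_T=\nabla\ell_T$. For $t=T-1,\dots,0$, define
$$\begin{bmatrix}\Lambda_t^x\\ \Lambda_t^u\end{bmatrix}(x,u)=\nabla\ell_t(x,u)+\begin{bmatrix}\hat A^\top\\ \hat B^\top\end{bmatrix}\mathbb E\,\lambda_{t+1}(f(x,u)+w_t).\tag{6}$$
Let $\pi_t^\circ(x)\in\mathcal U$ satisfy
$$\nu_t(x)^\top(u-\pi_t^\circ(x))\ge0\quad\forall u\in\mathcal U,\qquad\text{where }\nu_t(x)=\Lambda_t^u(x,\pi_t^\circ(x)),\tag{7}$$
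and set $\lambda_t(x)=\Lambda_t^x(x,\pi_t^\circ(x))$. Without input constraints, $\nu_t=0$.

The state is thus propagated by the plant and the costate by the model. In general, $\lambda_t$ is not the gradient of a value function.

We call the recursion *monotone* if there is $\mu>0$ such that each $\Lambda_t^u$, in turn, is $\mu$-monotone. By Section II and backward induction, all the maps above are then uniquely defined and Lipschitz. We denote the trajectory of $\pi^\circ$ by $z^\circ$ and its cost by $\mathcal C^\circ$.

**Lemma 1.** *Suppose the recursion has produced Lipschitz maps $\lambda_s$ for $s>t$. For every adapted plant trajectory $z$ and model variation $\hat z$ on $[t,T]$,*
$$\langle\hat z,\nabla\mathcal C(z)\rangle=\sum_{s=t}^{T-1}\mathbb E[\hat u_s^\top\Lambda_s^u(z_s)]+\sum_{s=t+1}^{T-1}\mathbb E\big[\hat x_s^\top(\Lambda_s^x(z_s)-\lambda_s(x_s))\big].\tag{8}$$

*Proof.* Both $z_s$ and $\hat x_{s+1}$ are $\mathcal F_s$-measurable, and $w_s$ is independent of $\mathcal F_s$. Hence (6) gives
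$$\mathbb E[\hat z_s^\top\nabla\ell_s(z_s)]=\mathbb E[\hat x_s^\top\Lambda_s^x(z_s)+\hat u_s^\top\Lambda_s^u(z_s)-\hat x_{s+1}^\top\lambda_{s+1}(x_{s+1})].$$
Sum over $s$, using $\hat x_t=0$ and $\lambda_T=\nabla\ell_T$. ∎

### B. Existence and suboptimality

For $1\le j\le T$ and $e=(e_j,\dots,e_T)$, consider the sequences satisfying
$$x_j=e_j,\qquad x_{s+1}=\hat Ax_s+\hat Bu_s+e_{s+1}.$$
Let $\Gamma_je$ be the one of least norm if $\mathcal U=\mathbb R^{n_u}$, and the one with zero input otherwise. Define
$$\gamma=\max_j|\Gamma_j|,\qquad\eta=\sqrt\kappa\,\varepsilon\gamma.$$

The gain $\gamma$ can be computed from the model. Without input constraints, it is at most the $H_\infty$ norm from $e$ to $(x,u)$ under *any* state feedback that stabilizes the model. With input constraints and Schur $\hat A$, it is at most the open-loop $H_\infty$ norm. Both bounds are independent of $T$.

**Lemma 2.** *Let $z,z'$ be adapted plant trajectories on $[t,T]$ with $x_t=x_t'$, and let $\zeta=z-z'$. There is a model variation $\hat\zeta$ on $[t,T]$ with*
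$$\|\zeta-\hat\zeta\|\le\varepsilon\gamma\|\zeta\|$$
*whose first input equals that of $\zeta$. If $\mathcal U\ne\mathbb R^{n_u}$, all its inputs equal those of $\zeta$.*

*Proof.* The residuals $e_{s+1}=\zeta_{s+1}^x-\hat A\zeta_s^x-\hat B\zeta_s^u$, for $s\ge t$, are adapted. Assumption 1 gives $\|e\|\le\varepsilon\|\zeta\|$. By (1), the sequence
$$r=\sum_j\Gamma_{\max(j,t+1)}\Delta_je$$
is adapted and satisfies $\|r\|\le\gamma\|e\|$. It vanishes through time $t$ and has residuals $e$. In the constrained case its inputs are zero. Take $\hat\zeta=\zeta-r$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, if $\eta<1$, the recursion is monotone with $\mu=2(1-\eta)$, and*
$$\mathcal C^\circ\le\frac{\mathcal C^\star}{1-\eta^2}.$$

*Proof.* Suppose monotonicity holds at all stages after $t$. Fix $x$ and $u,u'\in\mathcal U$. Let $z,z'$ start from $x$ at time $t$, apply $u,u'$, and then follow $\pi^\circ$. Take $\zeta,\hat\zeta$ from Lemma 2 and $y$ as in (3).

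Subtract the identities (8) for $z$ and $z'$. Their second sums vanish. Each term with $s>t$ in the difference of the first sums is zero in the unconstrained case. Otherwise it equals
$$\mathbb E[(u_s-u_s')^\top(\nu_s(x_s)-\nu_s(x_s'))],$$
which is nonpositive by (7). Using (3), we obtain
$$\begin{aligned}(u-u')^\top[\Lambda_t^u(x,u)-\Lambda_t^u(x,u')]&\ge\langle\hat\zeta,y\rangle\ge\langle\zeta,y\rangle-\varepsilon\gamma\|\zeta\|\|y\|\\&\ge(1-\eta)\langle\zeta,y\rangle\ge2(1-\eta)|u-u'|^2.\end{aligned}$$
This completes the induction.

Now let $z$ be any adapted trajectory of (2), and apply Lemma 2 to $\zeta=z-z^\circ$. By (7) and (8), $\langle\hat\zeta,\nabla\mathcal C(z^\circ)\rangle\ge0$. Strong convexity and (3) give
$$\mathcal C(z)\ge\mathcal C^\circ-\varepsilon\gamma\|\nabla\mathcal C(z^\circ)\|\|\zeta\|+\|\zeta\|^2\ge\mathcal C^\circ-\tfrac14\varepsilon^2\gamma^2\|\nabla\mathcal C(z^\circ)\|^2\ge(1-\eta^2)\mathcal C^\circ.\qquad∎$$

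The comparison is with the global optimum of a stochastic control problem that may be nonconvex. Section VII-A shows that the constant cannot be improved.

## V. Convergence analysis

We now show that (5) finds $\pi^\circ$, although it never evaluates (6). We first specify the policy class.

**Assumption 3.** The set $\mathcal P=\prod_t\mathcal P_t$ is convex and compact. Each $\pi_t$ is locally Lipschitz with values in $\mathcal U$, and its selected Jacobians are measurable and locally bounded. There is $M\ge1$ such that, for all $p,\bar p\in\mathcal P$:

1. $\pi_t(\cdot,p_t)$ is $M$-Lipschitz and $|\pi_t(0,p_t)|\le M$.
2. $|J_t^x|\le M$, and $J_t^x(x,p_t)$ is the Jacobian in $x$ for almost every $x$.
3. For every $x$, there is $\vartheta\in[1/M,M]$ with
$$J_t^p(x,p_t)(p_t-\bar p_t)=\vartheta\,[\pi_t(x,p_t)-\pi_t(x,\bar p_t)].$$

The conservative Jacobians used in [1] agree with the Jacobian almost everywhere [20]. Item 3 holds with $\vartheta=1$ if the policy is affine in $p_t$. Examples are convex combinations of constrained MPC laws and unconstrained MPC with a tunable input reference.

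Item 3 also holds for a single-input MPC with quadratically penalized constraints and a tunable cost term $-au_{0|t}$, where $a=\phi(x)^\top p_t$. Its condensed objective is smooth and strongly convex, so all slopes of $a\mapsto u_{0|t}$ lie between two positive constants.

With input constraints, the multipliers $\nu_t$ interact with the Jacobian of the policy. The next assumption controls this interaction.

**Assumption 4.** Either $\mathcal U=\mathbb R^{n_u}$, or each $w_t$ has a Lipschitz density $q_t$ on $\mathbb R^{n_x}$ with $\int_{q_t>0}|\nabla q_t|^2/q_t<\infty$.

Fix a closed ball $\mathbb X$ containing all states reachable under feedback laws that satisfy item 1. Define the approximation error and the distance from $\pi^\circ$ by
$$\rho=\min_{\bar p\in\mathcal P}\max_t\max_{x\in\mathbb X}|\pi_t(x,\bar p_t)-\pi_t^\circ(x)|,\qquad\mathcal D(p)=\sum_{t<T}\mathbb E|\pi_t(x_t,p_t)-\pi_t^\circ(x_t)|^2,$$
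where $x_t$ is generated by $p$.

**Theorem 2.** *Let Assumptions 1–4 hold and let the recursion be monotone, as it is when $\eta<1$. For every $p^0\in\mathcal P$, almost surely,*
$$\limsup_{n\to\infty}\frac{\sum_{k<n}\alpha_k\mathcal D(p^k)}{\sum_{k<n}\alpha_k}\le c\rho,\qquad\limsup_{n\to\infty}\frac{\sum_{k<n}\alpha_k|\mathcal C(p^k)-\mathcal C^\circ|}{\sum_{k<n}\alpha_k}\le c\sqrt\rho.$$
*If $\rho=0$, then $\mathcal D(p^k)\to0$ and $\mathcal C(p^k)\to\mathcal C^\circ$ almost surely. The constant $c$ depends on the model and the control problem, including $T$. It depends on the policy class only through $M$.*

*Proof.* See the Appendix. ∎

The error $\rho$ can be made arbitrarily small with $c$ fixed. Let $M_0\ge1$ bound $|\pi_t^\circ(0)|$ and the Lipschitz constants of the $\pi_t^\circ$, and put $M=\sqrt{n_x}M_0$. Take a grid of width $h$ through the origin, on a cube containing $\mathbb X$. Use multilinear interpolation, evaluated at the projection of $x$ onto the cube.

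The parameters are the nodal values. Require them to lie in $\mathcal U$, to have norm at most $M_0$ at the origin, and to differ by at most $M_0h$ between neighbors. Assumption 3 then holds with $\rho\le Mh$. So, for $\eta<1$, a sufficiently fine class brings the average cost of (5) below $\mathcal C^\star/(1-\eta^2)$ plus any prescribed tolerance.

## VI. Special Cases and Extensions

In this section $f(x,u)=Ax+Bu$, $\ell_t=|\cdot|^2$, and $\mathcal U=\mathbb R^{n_u}$. We no longer assume $\eta<1$.

### A. The exact price of mismatch

The maps in (6) are now affine. The linear parts of $\lambda_t$ and $\pi_t^\circ$ are $2P_t$ and $-K_t$, where $P_T=I$ and
$$H_t=I+\hat B^\top P_{t+1}B,\qquad K_t=H_t^{-1}\hat B^\top P_{t+1}A,\qquad P_t=I+\hat A^\top P_{t+1}(A-BK_t).\tag{9}$$
This is a Riccati recursion with the model on the left and the plant on the right. The offset of $\pi_t^\circ$ depends on the noise only through its means. With $d_t=u_t-\pi_t^\circ(x_t)$,
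$$\Lambda_t^u(z_t)=2H_td_t,\qquad\Lambda_t^x(z_t)-\lambda_t(x_t)=2\hat A^\top P_{t+1}Bd_t.\tag{10}$$

Let $\mathcal G_t$ and $\hat{\mathcal G}_t$ be the spaces of deterministic, noise-free trajectories of plant and model on $[t,T]$ with $x_t=0$. Let $\delta_t$ be their gap, and set $\delta=\max_{t<T}\delta_t$. Lemma 2 with zero noise gives $\delta\le\varepsilon\gamma$.

We tune the policy
$$\pi_t(x,p_t)=-K^0x+Lp_t\xi(x),\qquad\xi(x)=(x,1),$$
where $p_t$ is a matrix and $L$ is invertible. An unconstrained MPC whose first input has reference $p_t\xi(x)$ is of this form. Every affine law is representable, and $p^\circ$ denotes the parameter of $\pi^\circ$.

**Theorem 3.** *Let Assumption 1 hold, with positive definite covariances for $x_0$ and all $w_t$. Recursion (9) has all $H_t$ invertible if and only if $\delta<1$. In that case:*

1. *The parameter $p^\circ$ is the only zero of $g$.*
2. *Over all such distributions of $v$ and all task lengths at most $T$,*
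$$\sup\frac{\mathcal C^\circ}{\mathcal C^\star}=\frac1{1-\delta^2}.$$
3. *If every $H_t+H_t^\top\succ0$, and $\mathcal P$ is a product of convex compact sets containing $p^\circ$, then $p^k\to p^\circ$ almost surely from every $p^0\in\mathcal P$.*
4. *If some $L^\top H_tL$ has an eigenvalue with negative real part, then $p^\circ$ is unstable for $\dot p=-g(p)$.*

*For $n_u=1$, exactly one of the sign conditions in items 3 and 4 holds.*

*Proof.* Suppose $H_s$ is invertible for $s>t$. For $\zeta=(x,u)\in\mathcal G_t$ and $\hat z\in\hat{\mathcal G}_t$, equations (8) and (10) with zero noise give
$$\langle\hat z,\zeta\rangle=\hat u_t^\top H_tu_t+\sum_{t<s<T}(\hat u_s^\top H_s+\hat x_s^\top\hat A^\top P_{s+1}B)d_s.$$
If some $d_s\neq0$, take the last such $s$. Choosing $\hat u_s=H_sd_s$ and all other inputs zero makes this expression positive. Hence $\zeta\perp\hat{\mathcal G}_t$ exactly when $d_s=0$ for all $s>t$ and $H_tu_t=0$. A nonzero such $\zeta$ exists exactly when $H_t$ is singular, and its existence is equivalent to $\delta_t=1$. Backward induction proves the first claim.

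*Items 1 and 4.* Equations (4), (8), and (10) yield
$$g_t(p)=2L^\top H_tL(p_t-p_t^\circ)\Sigma_t(p)+r_t(p),\qquad\Sigma_t(p)=\mathbb E[\xi(x_t)\xi(x_t)^\top]\succ0.$$
Here $r_t$ is a polynomial that vanishes whenever $p_s=p_s^\circ$ for all $s>t$. Backward induction proves item 1.

The derivative of $g$ at $p^\circ$ is therefore block triangular, with diagonal blocks $F\mapsto2L^\top H_tLF\Sigma_t$. Their eigenvalues are those of $L^\top H_tL$ multiplied by positive numbers. This proves item 4.

*Item 3.* The recursion is monotone by (10), and $\rho=0$. Theorem 2 gives $\mathcal D(p^k)\to0$. The matrices $\Sigma_t(p)$ are uniformly positive definite on $\mathcal P$, so $p^k\to p^\circ$.

*Item 2, upper bound.* Let $z$ be an adapted plant trajectory and $\zeta=z-z^\circ$. Then $\zeta$ solves the noise-free plant equation. Its state is zero at time $0$ and $\mathcal F_{j-1}$-measurable at time $j\ge1$. Thus $\Delta_j\zeta\in\mathcal G_j$, where $\mathcal G_T=\hat{\mathcal G}_T=\{0\}$.

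By (1), $\hat\zeta=\sum_j\Pi_{\hat{\mathcal G}_j}\Delta_j\zeta$ is a model variation with $\|\zeta-\hat\zeta\|\le\delta\|\zeta\|$. Since $\langle\hat\zeta,z^\circ\rangle=0$ by (8),
$$\|z\|^2\ge\|z^\circ\|^2-2\delta\|z^\circ\|\|\zeta\|+\|\zeta\|^2\ge(1-\delta^2)\|z^\circ\|^2.\tag{11}$$
By time invariance, shorter tasks have no larger gap.

*Item 2, lower bound.* Assume $\delta>0$, since otherwise there is nothing to prove. After shortening the task, we may assume $\delta=\delta_0$. Choose a unit vector $\zeta\in\mathcal G_0$ at distance $\delta$ from $\hat{\mathcal G}_0$, and set
$$z=(\zeta-\Pi_{\hat{\mathcal G}_0}\zeta)/\delta.$$
Then $\|z\|=1$, $z\perp\hat{\mathcal G}_0$, and $\langle z,\zeta\rangle=\delta$.

Choose deterministic $x_0$ and $w_t$ that make $z$ a plant trajectory. The argument in the first paragraph shows that all its $d_s$ vanish, so $z=z^\circ$. The trajectory $z-\delta\zeta$ has the same initial state and disturbances, and costs $1-\delta^2$.

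Finally, add independent, bounded, zero-mean noise of small positive definite covariance. This leaves $\pi^\circ$ unchanged. As the noise tends to zero, the cost of $\pi^\circ$ tends to $1$, and the cost of the input sequence of $z-\delta\zeta$ tends to $1-\delta^2$. ∎

### B. Time-invariant MPC weights

The experiments in [1] share the MPC weights across time. Without constraints, the policy is then $u=-Kx$. We study its long-run update for i.i.d. zero-mean disturbances with covariance $W\succ0$.

Let $\mathcal G,\hat{\mathcal G}\subset\ell^2$ be the spaces of noise-free trajectories of plant and model from the zero state. Their gap $\delta_\infty$ is the usual gap metric [17]. If $K$ stabilizes the plant, let $Z_K(x)$ be its noise-free trajectory from $x$, and write $\|Z_K(x)\|^2=x^\top X_Kx$. The average cost is $\operatorname{tr}(X_KW)$. Let $X^\star$ be the matrix of the optimal gain.

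Suppose $K$ also stabilizes the model. Let $\hat Z_K(a)\in\hat{\mathcal G}$ apply the input $a$ at time zero and then follow $K$. Define the matrix $\Psi(K)$ by
$$a^\top\Psi(K)x=-\langle\hat Z_K(a),Z_K(x)\rangle.\tag{12}$$
Perturbing $K$ by $F$ injects $-Fx_t$ into (4) at each time $t$. Conditioning on $\mathcal F_t$ shows that the mean update divided by $T$ converges, as $T\to\infty$, to
$$\bar g(K)=2\Psi(K)\Sigma_K,$$
where $\Sigma_K\succeq W$ is the stationary state covariance.

**Theorem 4.** *Let $(A,B)$ be stabilizable and $\delta_\infty<1$.*

1. *There is a gain $K^\circ$ that stabilizes the plant and satisfies $X_{K^\circ}\preceq X^\star/(1-\delta_\infty^2)$. A gain stabilizing both plant and model is a zero of $\bar g$ if and only if it equals $K^\circ$.*
2. *If $2\varepsilon|X_{K^\circ}|<1$, then $K^\circ$ stabilizes the model, and $F\cdot D\bar g(K^\circ)[F]>0$ for all $F\ne0$.*
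3. *Let $n_u=1$, $\hat B\ne0$, and let $\hat A$ be invertible. Let $K(p)$ be the gain of an unconstrained MPC whose positive definite weights are parameterized by triangular factors, as in [1]. Suppose the terminal factor of $\bar p$ is nonsingular and $K(\bar p)$ stabilizes plant and model. Then $\bar p$ is an equilibrium of*
$$\dot p=-DK(p)^\top\bar g(K(p))$$
*if and only if $K(\bar p)=K^\circ$. Under the condition of item 2, solutions starting near such an equilibrium converge exponentially to a parameter with gain $K^\circ$.*

*Proof. Item 1.* The projection $\Pi_{\hat{\mathcal G}}:\mathcal G\to\hat{\mathcal G}$ is bounded below by $1-\delta_\infty$. It is onto, because a vector of $\hat{\mathcal G}$ orthogonal to its range is orthogonal to $\mathcal G$, and hence is zero.

The $\ell^2$ plant trajectories from $x$ form a translate of $\mathcal G$. Exactly one of them, $Z(x)$, is therefore orthogonal to $\hat{\mathcal G}$. Its first input is linear in $x$, say $-K^\circ x$. Since $\hat{\mathcal G}$ is invariant under delays, every tail of $Z(x)$ is also orthogonal to it. Thus $K^\circ$ generates $Z(x)$ and stabilizes the plant. The computation (11) gives the cost bound.

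If $K$ stabilizes both systems, the delays of the sequences $\hat Z_K(a)$ span a dense subspace of $\hat{\mathcal G}$. So $\Psi(K)=0$ exactly when $Z_K(x)\perp\hat{\mathcal G}$ for all $x$, that is, when $K=K^\circ$.

*Item 2.* Put $X=X_{K^\circ}$. Drive the plant under $K^\circ$ from zero with a disturbance $e\in\ell^2$. Then
$$x_{t+1}^\top Xx_{t+1}-x_t^\top Xx_t\le-|z_t|^2+2e_t^\top Xx_{t+1},$$
and summation gives $\|z\|\le2|X|\|e\|$. The model is obtained by feeding back $e_t=(\hat A-A)x_t+(\hat B-B)u_t$. It is therefore stable by the small-gain theorem.

Let $\mathcal Sd$ and $\hat{\mathcal S}d$ be the closed-loop responses of plant and model to an additive input $d\in\ell^2$. The same estimate gives $\|\hat{\mathcal S}d-\mathcal Sd\|\le2\varepsilon|X|\|\hat{\mathcal S}d\|$. Hence $\langle\hat{\mathcal S}d,\mathcal Sd\rangle>0$ for $d\ne0$.

Differentiate (12) at $K^\circ$ in direction $F$. The derivative of $\hat Z_K(a)$ lies in $\hat{\mathcal G}$ and contributes nothing. The derivative of $Z_K(x)$ is $-\mathcal Sd$, where $d_t=Fx_t$ and $x_t=(A-BK^\circ)^tx$. Thus
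$$a^\top D\Psi[F]x=\langle\hat Z_{K^\circ}(a),\mathcal Sd\rangle.$$
Apply this with $(a,x)=(d_t,x_t)$ and sum over $t$. From time $t$ onward, the plant response to the earlier inputs $d_0,\dots,d_{t-1}$ is of the form $Z(\cdot)$, and so is orthogonal to $\hat{\mathcal G}$. Consequently
$$\sum_t(Fx_t)^\top D\Psi[F]x_t=\langle\hat{\mathcal S}d,\mathcal Sd\rangle.$$
Summing over the columns $x$ of $W^{1/2}$ gives $\tfrac12F\cdot D\bar g(K^\circ)[F]$, which is therefore positive.

*Item 3.* Let $Y_N,\dots,Y_1$ be the Riccati matrices of the MPC, and $R$ its input weight. The map from a nonsingular triangular factor to $Y_N$ is a local diffeomorphism. Each Riccati step has derivative $Y\mapsto C_j^\top YC_j$, where
$$C_j=(I+\hat BR^{-1}\hat B^\top Y_{j+1})^{-1}\hat A$$
is invertible. The derivative of the gain with respect to $Y_1$ is $Y\mapsto(R+\hat B^\top Y_1\hat B)^{-1}\hat B^\top YC_0$. This maps the symmetric matrices onto all row vectors. Thus $DK(\bar p)$ is onto, and item 1 identifies the equilibria.

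Let $e=K(p)-K^\circ$ and $G=DK(\bar p)DK(\bar p)^\top$. By item 2 and continuity, $e\cdot G^{-1}e$ decays exponentially while $p$ is near $\bar p$. Since $|\dot p|=O(|e|)$, solutions starting sufficiently close stay close and converge exponentially. ∎

Theorem 4 does not assert that $K^\circ$ can always be represented by MPC weights.

## VII. Examples

All examples use $\ell_t=|\cdot|^2$.

### A. Sharpness of Theorem 1

For $0<\varepsilon<1$, take the scalar systems $\hat A=\hat B=0$, $A=\varepsilon^2$, and $B=\varepsilon\sqrt{1-\varepsilon^2}$. Then $\gamma=1$ and $\eta=\varepsilon$. Under the constant input $\sqrt{1-\varepsilon^2}$, the plant state tends to $\varepsilon$, while all sequences in $\hat{\mathcal G}_0$ have zero state. Hence $\delta\to\varepsilon$ as $T\to\infty$. By Theorem 3, the worst cost ratio tends to $1/(1-\eta^2)$.

### B. Unknown actuator gain

Let $A=\hat A$ and $B=b\hat B$ with $b>0$, in any dimension. Recursion (9) becomes
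$$P_t=I+A^\top(P_{t+1}^{-1}+b\hat B\hat B^\top)^{-1}A,$$
so every $H_t$ is positive definite.

If $(x,u)\in\mathcal G_t$, then $\frac{2}{1+b}(x,bu)\in\hat{\mathcal G}_t$, and the difference is $\frac{b-1}{b+1}(x,-u)$. Thus $\delta\le|b-1|/(b+1)$. In the setting of Theorem 3, tuning converges globally and
$$\mathcal C^\circ\le\frac{(1+b)^2}{4b}\,\mathcal C^\star.$$

A factor-two gain error therefore costs at most 12.5%, however unstable the plant. For comparison, take $A=3$, $\hat B=1$, and $b=2$. The optimal controller of the model has gain at least $33/13$ at every step but the last. On the plant, its closed-loop multiplier is below $-2$, so its cost grows exponentially with $T$. Tuning through the same wrong model repairs this controller.

### C. Feedback succeeds where feedforward fails

Take $T=2$, $A=2$, $\hat A=-2$, and $B=\hat B=2$. Then $H_1=5$ and $H_0=9/5$, so item 3 of Theorem 3 applies. If one tunes only the open-loop inputs, as in iterative learning control, the Jacobian of $g$ is
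$$2\begin{bmatrix}-11&-8\\8&5\end{bmatrix}.$$
Both eigenvalues equal $-6$, so that equilibrium is unstable.

### D. A small gap does not imply convergence

Take $T=1$ and $x_0=w_0=0$ in $\mathbb R^2\cong\mathbb C$, with $u_0=p$ in the unit disc. Let $B=\beta I$, and let $\hat B^\top$ be multiplication by $\beta e^{2\pi i/3}$, where $\beta>\sqrt2$. Then $H_0=1+\beta^2e^{2\pi i/3}$ and
$$p^{k+1}=\Pi_{\mathcal P}[(1-2\alpha_kH_0)p^k].$$
Since $\operatorname{Re}H_0<0$, an iterate on the unit circle stays there. Each step rotates it in the same direction by an angle of order $\alpha_k$, so it circles forever. Yet
$$\delta^2=1-\frac{|H_0|^2}{(1+\beta^2)^2}=\frac{3\beta^2}{(1+\beta^2)^2}\to0\quad\text{as }\beta\to\infty.$$
The gap controls the quality of the equilibrium, but convergence needs a separate condition.

## VIII. Conclusion

Under a small-gain condition, a frozen linear model determines a feedback law whose cost is within a sharp factor of the global optimum. For the time-indexed classes considered here, backpropagation approaches that law without identification. For unconstrained linear-quadratic problems, the gap between plant and model determines the worst-case loss exactly. Our convergence constants can grow rapidly with the task length, and our convergence result for shared MPC weights is local. Nonlinear models, and shared weights with active constraints, remain open.

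## Appendix: Proof of Theorem 2

The true cost need not decrease along the mean update. We use a weighted distance in parameter space instead, exploiting the fact that each stage is perturbed only by errors at later stages.

Fix $\bar p$ attaining $\rho$. For $p\in\mathcal P$, write
$$d_s(x)=\pi_s(x,p_s)-\pi_s^\circ(x),\qquad D_s^2=\mathbb E|d_s(x_s)|^2.$$
Constants $c$ may change between lines and have the dependence stated in Theorem 2. States, inputs, $d_s$, $\nu_s$, and $\Lambda_s^u$ are bounded by such constants along every trajectory of the class.

The Jacobian of the policy need not be close to that of $\pi^\circ$. The first lemma shows that its interaction with the multiplier is nevertheless controlled by $D_s$.

**Lemma 3.** *For $1\le s<T$ and every bounded $\mathcal F_{s-1}$-measurable vector $h$,*
$$\big|\mathbb E[(J_s^xh)^\top\nu_s(x_s)]\big|\le c\,(\mathbb E|h|^2)^{1/2}D_s.$$

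*Proof.* Without input constraints, $\nu_s=0$. Otherwise, (7) shows that $x'\mapsto\nu_s(x)^\top\pi_s^\circ(x')$ is minimized at $x'=x$. Thus $\nu_s(x)^\top D\pi_s^\circ(x)=0$ almost everywhere. The locally Lipschitz function $\varphi=d_s^\top\nu_s$ therefore satisfies
$$h^\top\nabla\varphi=(J_s^xh)^\top\nu_s+d_s^\top D\nu_s\,h\quad\text{almost everywhere}.$$

Condition on $\mathcal F_{s-1}$. Then $h$ is fixed, and $x_s$ is a translate of $w_{s-1}$. Its density is Lipschitz and compactly supported, and its gradient vanishes almost everywhere on its zero set. Integration by parts gives
$$\mathbb E[(J_s^xh)^\top\nu_s]=-\mathbb E[d_s^\top D\nu_s\,h]-\mathbb E\Big[d_s^\top\nu_s\,\frac{h^\top\nabla q_{s-1}(w_{s-1})}{q_{s-1}(w_{s-1})}\Big].$$
Both $D\nu_s$ and $\nu_s(x_s)$ are bounded. The claim follows from Cauchy–Schwarz, the independence of $h$ and $w_{s-1}$, and Assumption 4. ∎

**Lemma 4.** *There are weights $\omega_t>0$, with the same dependence as $c$, such that for all $p\in\mathcal P$,*
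$$\sum_t\omega_t\,(p_t-\bar p_t)\cdot g_t(p)\ge\mathcal D(p)-c\rho.$$

*Proof.* Fix $t$. Let $\hat z$ be the model variation in (4) for the direction whose only nonzero block is $p_t-\bar p_t$. By Assumption 3,
$$\hat u_t=\vartheta\,(d_t(x_t)-a),\qquad|a|\le\rho,\qquad\hat u_s=J_s^x\hat x_s\quad(s>t).$$
In particular, $(\mathbb E|\hat x_s|^2)^{1/2}\le c(D_t+\rho)$.

We estimate the terms of (8). Monotonicity and (7) give $d_t^\top\Lambda_t^u(z_t)\ge\mu|d_t|^2$, so
$$\mathbb E[\hat u_t^\top\Lambda_t^u(z_t)]\ge(\mu/M)D_t^2-c\rho.$$
For $s>t$, Lipschitz continuity gives
$$|\Lambda_s^u(z_s)-\nu_s(x_s)|+|\Lambda_s^x(z_s)-\lambda_s(x_s)|\le c|d_s(x_s)|.$$
The remaining term is $\mathbb E[(J_s^x\hat x_s)^\top\nu_s(x_s)]$. Lemma 3 applies to it, because $\hat x_s$ is $\mathcal F_{s-1}$-measurable. Stage $s$ thus contributes at most $c(D_t+\rho)D_s$ in absolute value.

Since $D_s\le c$, Young's inequality yields a constant $c_1$ such that
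$$(p_t-\bar p_t)\cdot g_t(p)\ge\frac{\mu}{2M}D_t^2-c_1\sum_{s>t}D_s^2-c_1\rho.$$
Define the weights successively by $\omega_s=(2M/\mu)(1+c_1\sum_{t<s}\omega_t)$. In the weighted sum, every $D_s^2$ has coefficient one. ∎

*Proof of Theorem 2.* Let $V_k=\sum_t\omega_t|p_t^k-\bar p_t|^2$, with parameters regarded as vectors. The projection in (5) acts blockwise and is nonexpansive on each block. Since $J$ is bounded, Lemma 4 gives
$$V_{k+1}\le V_k-2\alpha_k(\mathcal D(p^k)-c\rho)+\alpha_k\chi_k+c'\alpha_k^2.$$
Here $(\chi_k)$ is a bounded martingale difference sequence, and $c'$ may depend on the class. Because $\sum\alpha_k^2<\infty$, the series $\sum\alpha_k\chi_k$ converges almost surely. Hence
$$\sup_n\sum_{k<n}\alpha_k(\mathcal D(p^k)-c\rho)<\infty\quad\text{almost surely}.\tag{13}$$
This proves the first bound.

The trajectory of $p$ is that of $\pi^\circ$ subject to the additive inputs $d_t(x_t)$. Since $f$ and $\pi^\circ$ are Lipschitz, its distance from $z^\circ$ is at most $c\sqrt{\mathcal D(p)}$. Both trajectories are bounded, so
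$$|\mathcal C(p)-\mathcal C^\circ|\le c\sqrt{\mathcal D(p)}.$$
Jensen's inequality proves the second bound.

If $\rho=0$, then (13) gives $\sum\alpha_k\mathcal D(p^k)<\infty$, and so $\liminf\mathcal D(p^k)=0$. The function $\mathcal D$ is Lipschitz on $\mathcal P$, so its increments along (5) are $O(\alpha_k)$.

Suppose $\limsup\mathcal D(p^k)>2a>0$. The sequence then crosses $[a,2a]$ infinitely often. Each sufficiently late crossing takes a total stepsize bounded below, during which $\mathcal D(p^k)\ge a$. This contradicts summability. Thus $\mathcal D(p^k)\to0$, and $\mathcal C(p^k)\to\mathcal C^\circ$. ∎
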